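# A cube-root law for primal smoothness in minimax problems with the extended Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained minimax problems that are weakly convex in the primal variable and satisfy the extended Kurdyka–Łojasiewicz (KŁ) property in the dual variable, with constant $\mu$ and exponent $\theta\in[\frac12,1]$. The primal smoothness constant $L_x$ may be much larger than the constant $L_y$ that bounds the dual smoothness, the coupling and the weak convexity. For fixed $L_y$, the iteration bound of Khan and Xu contains the term $L_x^{\theta}\mu^{-2}\varepsilon^{-4\theta}$. We show that the factor $L_x^\theta$ can be replaced by its cube root, and that no deterministic method can do better. With exact gradients, initial gap $\Delta$ and sufficiently small $\varepsilon$, the deterministic first-order complexity of finding an $\varepsilon$-stationary point is
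$$\frac{\sqrt{L_xL_y}\,\Delta}{\varepsilon^2}+\frac{L_x^{\theta/3}L_y^{1+5\theta/3}\Delta}{\mu^2\varepsilon^{4\theta}}$$
up to logarithmic factors. This holds for both Moreau-envelope stationarity and game stationarity. In particular, the costs of primal ill-conditioning and dual degeneracy are not additive, even under the Polyak–Łojasiewicz (PŁ) condition.

## 1 Introduction

Minimax models in machine learning are often far less smooth in the minimization variable than in the maximization variable. In distributionally robust optimization, for example, smoothing a nonsmooth loss creates large primal curvature while the dual curvature and the coupling stay bounded. We consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\tag{P}$$
where $F$ is weakly convex in $x$ and satisfies a KŁ inequality in $y$ without being concave. We ask what large primal curvature costs.

Khan and Xu [1] analyze (P) with separate constants $L_x$ and $L_y$. For $L_y=\Theta(1)$ and $\theta\ge\frac12$, their iteration bound contains $L_x^\theta\mu^{-2}\varepsilon^{-4\theta}$. Their smoothing gives $L_x=\Theta(1/\varepsilon)$, so this term is the source of the exponent $5\theta$ in their nonsmooth rate. Since the coupling does not grow with $L_x$, one might hope to remove $L_x$ from this term altogether. We prove that the right power is $\theta/3$.

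### 1.1 Related Works

**Table 1.** Bounds for exact gradients, with $L_y=\Delta=1$, $\theta\in[\frac12,1]$ and small $\varepsilon$. OS and GS denote optimization and game stationarity. Further terms of the bound in [1] are omitted.

| Source | Setting | Criterion | Bound |
|---|---|---|---|
| Li, Zhu and So [2] | $L_x,\mu$ fixed | OS, GS | $\mathcal O(\varepsilon^{-4\theta})$ |
| Khan and Xu [1] | $L_x\ge1$ | GS | $\mathcal O(L_x\varepsilon^{-2}+L_x^{\theta}\mu^{-2}\varepsilon^{-4\theta}+\cdots)$ |
| Pan and Li [3] | $L_x=1$, $\theta=\frac12$, unconstrained | OS | $\Omega(\mu^{-2}\varepsilon^{-2})$ |
| **This paper** | $L_x\ge1$ | OS, GS | $\tilde\Theta(\sqrt{L_x}\,\varepsilon^{-2}+L_x^{\theta/3}\mu^{-2}\varepsilon^{-4\theta})$ |

Under the PŁ condition, Nouiehed et al. [4] analyzed multi-step ascent, and Yang et al. [5] obtained a rate linear in the dual condition number. Pan and Li [3] proved this rate optimal for deterministic methods when there is a single smoothness constant. Theirs is the closest lower bound we know. Lower bounds are also available for PŁ and KŁ minimization [6, 7] and for strongly concave or concave duals [8, 9].

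Separate smoothness constants are better understood for convex–concave problems. Wang and Li [10] combine alternating minimization with accelerated proximal steps, and [11] gives a nonquadratic lower-bound construction for nonlinear coupling. Strongly concave instances cannot produce our bound. If the dual condition number is $\kappa$, the rescaled method of [10] solves a proximal subproblem in $\tilde{\mathcal O}(\sqrt{L_x}+L_x^{1/4}\sqrt\kappa)$ queries, which is within the additive bound $\tilde{\mathcal O}(\sqrt{L_x}+\kappa)$.

We use several known tools.

- Zero-chains and resisting oracles follow Carmon et al. [12]. The term $\sqrt{L_xL_y}\Delta\varepsilon^{-2}$ is the familiar cost of weakly convex minimization [12, 13], and we reprove it only for completeness.
- Our dual relay is an unweighted variant of the scaled PŁ chain in [3].
- Each stage of our instance is modeled on Nemirovski's maximum of shifted coordinates and its smoothing [14], written in augmented Lagrangian form.
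- The game-stationarity lower bound invokes a theorem of Bernasconi et al. [15].
- Our algorithm uses inexact accelerated proximal steps [16, 17].

### 1.2 Contributions

All results concern exact gradients, $\theta\in[\frac12,1]$, and weak convexity modulus at most $L_y\le L_x$.

First, we prove that every deterministic first-order method pays the factor $(L_x/L_y)^{\theta/3}$ on the KŁ term (Theorem 3.1). Each block of our instance can be crossed by a primal route or by a dual route, and the construction makes both routes long while keeping the coupling bounded.

Second, we give a method that matches the lower bound up to logarithmic factors for small $\varepsilon$ (Theorem 2.3). It performs about $(L_x/L_y)^{1/3}$ ascent steps per primal solve.

Third, for the composite nonsmooth problems of [1], this method needs $\tilde{\mathcal O}(\varepsilon^{-\max\{5/2,\,13\theta/3\}})$ exact gradients of the smoothed objective (Remark 2.4).

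### 1.3 Notations and Definitions

Norms are Euclidean, $t_\pm=\max\{\pm t,0\}$, and $\mathcal N_{\mathcal S}$ is the normal cone of $\mathcal S$. The letters $c,C$ denote positive absolute constants that may change from line to line. Let $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$ and
$$\mathrm{res}_x=\mathrm{dist}(0,\nabla_xF(x,y)+\mathcal N_{\mathcal X}(x)),\qquad \mathrm{res}_y=\mathrm{dist}(0,-\nabla_yF(x,y)+\mathcal N_{\mathcal Y}(y)).$$

**Definition 1.1.** A feasible pair $(x,y)$ is $\varepsilon$-*game stationary* ($\varepsilon$-GS) if both residuals are at most $\varepsilon$. A point $x\in\mathcal X$ is $\varepsilon$-*optimization stationary* ($\varepsilon$-OS) if $2L_y\|x-\hat x\|\le\varepsilon$, where $\hat x=\arg\min_{u\in\mathcal X}\{\Phi(u)+L_y\|u-x\|^2\}$.

A *query* at a feasible pair returns $F$ and $\nabla F$. A deterministic method knows the feasible sets and the problem constants. Its queries and output are arbitrary functions of earlier answers. The dimensions are unrestricted. With the constants of Section 2, we write
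$$\chi=\frac{L_x}{L_y},\qquad \kappa=\frac{L_y^{2\theta}}{\mu^2\varepsilon^{4\theta-2}},\qquad \mathcal T=\frac{L_y\Delta}{\varepsilon^2},\qquad \mathcal Q=\mathcal T\big(\sqrt\chi+\chi^{\theta/3}\kappa\big).$$
Thus $\mathcal Q$ is the quantity in the abstract.

## 2 Constrained Smooth Minimax Problems

**Assumption 2.1.** The following hold for some $L_x\ge L_y>0$.

1. $\mathcal X$ is closed and convex, $\mathcal Y$ is compact and convex with diameter $D_{\mathcal Y}$, and both contain the origin.
2. $F$ is continuously differentiable and $\ell$-Lipschitz on $\mathcal X\times\mathcal Y$.
3. $\nabla_xF$ is $L_x$-Lipschitz in $x$ and $L_y$-Lipschitz in $y$, and $\nabla_yF$ is $L_y$-Lipschitz in $(x,y)$.
4. Each $F(\cdot,y)$ is $L_y$-weakly convex.
5. $\Phi(0)-\inf_{\mathcal X}\Phi\le\Delta$.

**Assumption 2.2.** There are $\mu>0$ and $\theta\in[\frac12,1]$ such that $\mathrm{res}_y\ge\mu(\Phi(x)-F(x,y))^\theta$ on $\mathcal X\times\mathcal Y$.

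This is the noiseless setting of [1, Theorem 2.4], with the initial gap measured through $\Phi$. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in the problem parameters. The constants $\ell$ and $D_{\mathcal Y}$ enter only through these factors.

### 2.1 Algorithm

Dividing $F$ and $\varepsilon$ by $L_y$ preserves $\chi,\kappa,\mathcal T$, so we state the method for $L_y=1$. Put $\upsilon_n(t)=\min\{t/2,\ n\mu^2t^{2\theta}/32\}$.

**Algorithm 1: $\mathrm{Prox}(\bar z,z,n,\delta)$.** Let $G(x,y)=F(x,y)+\|x-\bar z\|^2+4n\|x-z\|^2$. Start from $y=0$ and repeat:

1. Use accelerated projected gradient descent to find $x$ with $\mathrm{dist}(0,\nabla_xG(x,y)+\mathcal N_{\mathcal X}(x))^2\le\upsilon_n(\delta)$.
2. From $y$, take $n$ projected ascent steps of stepsize $1$ on $F(x,\cdot)$, reaching $y'$.
3. If $F(x,y')-F(x,y)<\upsilon_n(\delta)$, return $(x,y)$. Otherwise set $y\leftarrow y'$.

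**Algorithm 2: Accelerated proximal descent with multi-step ascent.** Set
$$n=\lceil\chi^{1/3}\rceil,\quad \alpha=\frac1{4\sqrt n},\quad \bar\varepsilon=\frac{\varepsilon}{30},\quad \delta=\frac{\alpha\bar\varepsilon^2}{32},\quad K=\Big\lceil\frac1\alpha\log\Big(2+\frac{32\Delta}{\bar\varepsilon^2}\Big)\Big\rceil,\quad \bar z=0.$$

1. Set $x_0=v_0=\bar z$. For $k=0,\dots,K-1$, put $z_k=(x_k+\alpha v_k)/(1+\alpha)$, let $x_{k+1}$ be the primal output of $\mathrm{Prox}(\bar z,z_k,n,\delta)$, and set
$$v_{k+1}=(1-\alpha)v_k+\alpha x_{k+1}-16\alpha n(z_k-x_{k+1}).$$
2. If $\|x_K-\bar z\|>\bar\varepsilon/2$, set $\bar z\leftarrow x_K$ and return to Step 1.
3. For OS, output $\bar z$. For GS, compute $(x,y)=\mathrm{Prox}(\bar z,\bar z,1,\bar\varepsilon^2)$ and output $(x,y^+)$, where $y^+=\mathrm{proj}_{\mathcal Y}(y+\nabla_yF(x,y))$.

### 2.2 Roadmap of Convergence Analysis

With proximal weight $8n$, re-solving the primal problem loses at most half of the gain of $n$ ascent steps (Lemma A.1). A primal solve costs about $\sqrt{\chi/n}$ queries, so the two parts of a round balance at $n=\chi^{1/3}$. Acceleration needs about $\sqrt n$ proximal calls per outer iteration, each at accuracy $\varepsilon^2/\sqrt n$ (Lemma A.2). These two effects multiply the KŁ cost by $\sqrt n\cdot n^{\theta-1/2}=n^\theta$.

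### 2.3 Complexity Results

**Theorem 2.3 (Upper bound).** *Suppose Assumptions 2.1 and 2.2 hold and $\mathcal T\ge1$. Algorithm 2 finds an $\varepsilon$-OS point in $\tilde{\mathcal O}(\mathcal Q)$ queries and an $\varepsilon$-GS point in $\tilde{\mathcal O}(\mathcal Q+\kappa\sqrt\chi)$ queries. The latter bound is $\tilde{\mathcal O}(\mathcal Q)$ when $\mathcal T\ge\chi^{1/3}$.*

**Remark 2.4.** Under the composite assumptions of [1, Section 3] and for small $\lambda$, the smoothed objective $F^\lambda$ has $L_x=\mathcal O(1/\lambda)$ and satisfies the KŁ inequality. Its other constants are bounded, and $|F-F^\lambda|$ and $\|\nabla_yF-\nabla_yF^\lambda\|$ are $\mathcal O(\lambda)$.

Take $\lambda$ to be a small multiple of $\varepsilon$. By weak convexity, an $\frac\varepsilon2$-GS point of $F^\lambda$ is then nearly $\varepsilon$-GS for $F$ in the sense of [1]. For $\theta\ge\frac12$, Theorem 2.3 finds one with $\tilde{\mathcal O}(\varepsilon^{-\max\{5/2,\,13\theta/3\}})$ exact queries to $F^\lambda$. The iteration exponent in [1] is $\max\{3,5\theta,\frac{11\theta-3}{2\theta}\}$. We do not claim optimality for this structured class.

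## 3 Lower Complexity Bounds

### 3.1 The Hard Instance

Fix integers $n\ge16$, $M\ge\sqrt n$ and $T\ge2$. The absolute constants $\eta,K_1,A,K_2$ are chosen in that order in Appendix B. Define
$$\beta(t)=\int_{-\infty}^t(1-|s|)_+\,ds,\qquad \omega(t)=\beta(4t-1),\qquad 
\mathrm{cl}(t;R)=\begin{cases}t,&t\le R,\\ t-\frac{(t-R)^2}{2R},&R\le t\le2R,\\ \frac32R,&t\ge2R.\end{cases}$$
The step $\omega$ is $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. It satisfies $\omega'^2\le32(1-\omega)$ and $\omega(t)\le8t^2$.

**Primal line.** Let $e=(1,n^{-1/2},\dots,n^{-1/2},1)\in\mathbb R^n$. For $\xi\in\mathbb R^n$, put
$$\nu(\xi)^2=\xi_1^2+n\sum_{k=1}^{n-1}\Big(\frac{\xi_k}{e_k}-\frac{\xi_{k+1}}{e_{k+1}}\Big)^2,\qquad \psi(\xi)=\tfrac12\big(\nu(\xi)-\xi_1\big)^2 .$$

**Clipped coupling.** For $q>0$, let $\sigma=\eta q/n$, $R=(\sigma^2+4(\xi_n)_+^2)^{1/2}$ and
$$\phi=\begin{cases}\mathrm{cl}(\xi_1;R),&\xi_1\ge0,\\-\mathrm{cl}(-\xi_1;\sigma),&\xi_1<0,\end{cases}\qquad \pi=(q-\phi)_+,\qquad g(q,\xi)=\tfrac12\pi^2 .$$
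For $q\le0$, set $\pi=g=0$.

**Dual relay.** For $p\in\mathbb R$ and $w\in\mathbb R^n$, let $s=w_0=p_+/n$ and
$$E(p,w)=\sum_{k=1}^ns^2\big[1-\omega(w_{k-1}/s)\,\beta(w_k/s)\big]+\tfrac12\|w_-\|^2,$$
where the sum is zero if $s=0$.

**Blocks.** There are $T$ stages with $M$ blocks each. Block $i=(t,j)$ has variables $x_i\in\mathbb R^n$ and $y_i=(p_i,w_i)\in\mathbb R^{1+n}$. We write $\bar x_i,\bar w_i$ for the last coordinates of $x_i,w_i$, and $i\pm1=(t,j\pm1)$. Given levels $\lambda\in\mathbb R^T$, put
$$b_i=\lambda_t-\frac jM,\qquad g_i=g(b_i+p_i,x_i),\qquad f_i=g_i-\frac12\Big(1+\frac1n\Big)p_i^2,\qquad E_i=E(p_i,w_i).$$
The *gate* $o_i$ equals $1$ if $j=1$ or $b_i\le0$. Otherwise,
$$o_i=\omega(200V_i^2/b_i^2),\qquad V_i^2=(p_i)_+^2+(\bar x_{i-1})_+^2+(\bar w_{i-1})_+^2 .$$
Block $i$ is *closed* if $o_i<1$, in which case $V_i<b_i/20$. For a parameter $\zeta\in[1,3]$, let $\Gamma_i=(1-o_i)(g_i+\zeta b_i^2)$.

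**Stages.** Put $\vartheta(\lambda)=256\beta(\lambda/16)$ and
$$u_t=\frac1M\sum_j\omega(\bar x_{t,j}),\qquad m_t=1-\omega(2u_t-1),\qquad a_t=m_t\,\omega\Big(1-\sum_{t'<t}m_{t'}\Big).$$
The unscaled instance is $H(x,y)=\min_{\lambda\in\mathbb R^T}\mathcal L(x,y,\lambda)$, where
$$\begin{aligned}\mathcal L={}&AM\sum_t\big[\lambda_t^2-a_t\vartheta(\lambda_t)\big]+\sum_i\big[f_i-\Gamma_i-E_i+K_1n\psi(x_i)\big]\\&+K_2\sum_{t,j}\big[n\psi(x_{t,j})-\omega(2u_t-\tfrac12)\beta(\bar x_{t,j})\big].\end{aligned}$$

### 3.2 Roadmap of the Analysis

An untouched block is invisible until its predecessor's primal line or dual relay has been traversed. Either route takes $n$ queries (Lemma B.8). The relay ensures that ascent can continue at every fixed $x$, which gives the KŁ inequality (Lemma B.6).

The clipping prevents $x_i$ from switching off the relay before the primal line has been traversed. It creates negative curvature of order $n$, but only where $n\psi$ compensates for it (Lemma B.2). Along the ray $\mathbb R_+e$ the function $\psi$ vanishes, so primal descent remains possible (Lemma B.7). Since $\psi$ is $\mathcal O(n^2)$-smooth, the construction has $L_x=\mathcal O(n^3)$ and $L_y=\mathcal O(1)$.

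### 3.3 Complexity Results

**Theorem 3.1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\theta\in[\frac12,1]$, $L_x\ge L_y>0$ and $\mu,\Delta,\varepsilon>0$ satisfy $\mathcal T\ge C$. Consider the instances satisfying Assumptions 2.1 and 2.2 with these constants.*

1. *A deterministic method that finds an $\varepsilon$-OS point of every instance needs at least $c\,\mathcal Q$ queries in the worst case.*
2. *If also $\mathcal T\ge C\log^C\mathcal Q$, a deterministic method that finds an $\varepsilon$-GS point of every instance needs at least $c\,\mathcal Q/\log^C\mathcal Q$ queries in the worst case.*

*The hard instances have compact feasible sets. Their diameters and Lipschitz constants are polynomially bounded in the parameters and their reciprocals.*

**Remark 3.2.** The hard instances satisfy $\Phi(0)\le0$ and $F(\cdot,0)\ge-\Delta$, so the initial Lyapunov gap of [1] is at most $3\Delta$ at the origin. The theorem therefore applies with their initialization measure as well. It also rules out the additive rate $\mathcal T(\sqrt\chi+\kappa)$: for $\chi=\kappa^2$, that rate is $2\mathcal T\kappa$, whereas $\mathcal Q\ge\mathcal T\kappa^{1+2\theta/3}$.

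## 4 Concluding Remarks

For deterministic methods with exact gradients and $\theta\in[\frac12,1]$, we have determined the joint dependence on $L_x,L_y,\mu,\Delta$ and small $\varepsilon$, up to logarithmic factors. We do not treat randomized methods, exponents below $\frac12$, or gains from a weak convexity modulus much smaller than $L_y$. Sampling changes the relative cost of a primal solve and an ascent step, so the optimal power of $L_x$ in the finite-sum and online settings remains open.

## A Proofs for the Upper Bound

Here $L_y=1$. The function $\bar\Phi=\Phi+\|\cdot-\bar z\|^2$ is $1$-strongly convex. Let $z^*$ be its minimizer on $\mathcal X$.

**Lemma A.1 (Proximal Subroutine).** *Algorithm 1 stops after $\tilde{\mathcal O}(1+\delta^{1-2\theta}/(n\mu^2))$ rounds, each using $\tilde{\mathcal O}(n+\sqrt{\chi/n})$ queries. Its output satisfies $\Phi(x)-F(x,y)\le\delta$ and*
$$\bar\Phi(u)\ge\bar\Phi(x)+8n\langle z-x,u-x\rangle+\tfrac14\|u-x\|^2-2\delta\qquad\forall u\in\mathcal X.\tag{1}$$

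*Proof.* The function $G(\cdot,y)$ is $8n$-strongly convex and $(\chi+8n+2)$-smooth. The constrained minimizer of its quadratic part lies within $\ell/(8n)$ of its own constrained minimizer. Starting there, accelerated descent [18] followed by one projected gradient step performs Step 1 in $\tilde{\mathcal O}(1+\sqrt{\chi/n})$ queries.

In a given round, put $\gamma=\Phi(x)-F(x,y)$ and $I=F(x,y')-F(x,y)$. An ascent step of length $h$ gains at least $h^2/2$ and ends with $\mathrm{res}_y\le2h$. Hence $\|y'-y\|^2\le2nI$.

If $I<\gamma/2$, every iterate has gap at least $\gamma/2$, so each step gains at least $\mu^2\gamma^{2\theta}/32$. Thus $I\ge\upsilon_n(\gamma)$ in all cases, and termination implies $\gamma<\delta$.

Let $r\in\nabla_xG(x,y)+\mathcal N_{\mathcal X}(x)$ satisfy $\|r\|^2\le\upsilon_n(\delta)\le\delta$. Strong convexity of $F(\cdot,y)+\|\cdot-\bar z\|^2$ gives
$$\bar\Phi(u)\ge\bar\Phi(x)-\gamma+\langle8n(z-x)+r,u-x\rangle+\tfrac12\|u-x\|^2 .$$
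At termination, Young's inequality yields (1).

It remains to count rounds. Let $d(y)=\min_{\mathcal X}G(\cdot,y)$ and $d^*=\max_{\mathcal Y}d$. In a nonterminal round $\|r\|^2\le I$, so
$$d(y')\ge G(x,y')-\frac{(\|r\|+\|y'-y\|)^2}{16n}\ge G(x,y)+\frac I2 .$$
The number $\gamma'=d^*-G(x,y)$ is at most both $\gamma$ and $d^*-d(y)$. Since $\upsilon_n(t)/t$ is nondecreasing,
$$I\ge\upsilon_n(\max\{\gamma',\delta\})\ge\frac{\upsilon_n(\delta)}{2\delta}(\gamma'+\delta).$$
Combining the last two displays gives
$$d^*-d(y')+\delta\le\Big(1-\frac{\upsilon_n(\delta)}{4\delta}\Big)\big(d^*-d(y)+\delta\big).$$
The left side is at least $\delta$, and initially $d^*-d(y)\le\ell D_{\mathcal Y}$. The bound on the number of rounds follows. ∎

**Lemma A.2 (Acceleration).** *If $\Phi(\bar z)\le\Phi(0)$, Step 1 of Algorithm 2 gives $\bar\Phi(x_K)-\bar\Phi(z^*)\le\bar\varepsilon^2/8$.*

*Proof.* Put $P_k=\bar\Phi(x_k)-\bar\Phi(z^*)+\frac14\|v_k-z^*\|^2$, $g=8n(z_k-x_{k+1})$ and $\bar v=(1-\alpha)v_k+\alpha x_{k+1}$. Since $v_{k+1}=\bar v-2\alpha g$,
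$$\tfrac14\|v_{k+1}-z^*\|^2\le\tfrac{1-\alpha}4\|v_k-z^*\|^2+\tfrac\alpha4\|x_{k+1}-z^*\|^2-\alpha\langle g,\bar v-z^*\rangle+\alpha^2\|g\|^2 .$$
Add (1) at $u=x_k$ and at $u=z^*$, with weights $1-\alpha$ and $\alpha$. The inner products sum to $-(1-\alpha^2)\langle g,z_k-x_{k+1}\rangle$. As $\alpha^2=1/(16n)$,
$$P_{k+1}\le(1-\alpha)P_k+\Big(\alpha^2-\frac{1-\alpha^2}{8n}\Big)\|g\|^2+2\delta\le(1-\alpha)P_k+2\delta .$$
Strong convexity gives $P_0\le2\Delta$. The choices of $K$ and $\delta$ complete the proof. ∎

*Proof of Theorem 2.3.* By Lemma A.2, each nonterminal outer iteration decreases $\Phi(\bar z)$ by at least $\bar\varepsilon^2/8$. There are therefore $\mathcal O(\mathcal T)$ outer iterations. The lemma also gives $\|x_K-z^*\|\le\bar\varepsilon/2$. Hence $\|\bar z-z^*\|\le\bar\varepsilon$ at termination, and $\bar z$ is $\varepsilon$-OS. By Lemma A.1, the number of queries is
$$\tilde{\mathcal O}\big(\mathcal T\cdot\sqrt n\cdot(1+\kappa n^{\theta-3/2})\cdot n\big)=\tilde{\mathcal O}(\mathcal Q).$$

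The final call for GS costs $\tilde{\mathcal O}((1+\kappa)\sqrt\chi)$. Taking $u=z^*$ in (1) gives $\langle\bar z-x,z^*-x\rangle\le\bar\varepsilon^2/4$, so $\|x-\bar z\|\le2\bar\varepsilon$. The dual gap is at most $\bar\varepsilon^2$, so $\|y^+-y\|\le\sqrt2\bar\varepsilon$. At $(x,y^+)$ we obtain $\mathrm{res}_x\le(21+\sqrt2)\bar\varepsilon\le\varepsilon$ and $\mathrm{res}_y\le2\sqrt2\bar\varepsilon\le\varepsilon$. ∎

## B Proofs for the Lower Bound

The building blocks are piecewise smooth with locally Lipschitz gradients. Hessian bounds are meant almost everywhere, which suffices for the Lipschitz and convexity conclusions drawn from them. Constants may depend on absolute constants already fixed, but never on $n,M,T,\theta,\zeta$. We write $g'=\partial_qg$, and $\partial_e$ for the derivative along $e$.

### B.1 The building blocks

Call $\xi\ne0$ *strained* if $\xi_1\le0$ or $\xi_n\le\frac23\xi_1$.

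**Lemma B.1 (Primal Line).** *The function $\psi$ is convex and $Cn^2$-smooth. It satisfies $\partial_e\psi\le0$ and $\langle\nabla\psi,\xi\rangle\ge0$, and $\nu\ge\max\{|\xi_1|,|\xi_n|/2\}$. At a strained point,*
$$\partial_e\psi\le-\nu/400,\qquad d^\top\nabla^2\psi\,d\ge c(d_1^2+d_n^2)\quad\forall d\in\mathbb R^n.$$

*Proof.* Cauchy–Schwarz gives $\nu^2\ge\xi_1^2+(\xi_1-\xi_n)^2$. This proves the bound on $\nu$, and shows that $\xi_1\le0.95\nu$ at strained points.

Use the coordinates $\tilde\xi$ consisting of $\xi_1$ and the differences $\sqrt n(\xi_k/e_k-\xi_{k+1}/e_{k+1})$. This linear change has norm at most $3n$, gives $\nu=\|\tilde\xi\|$, and sends $e$ to the first unit vector $\mathbf f$. With $v=\tilde\xi/\nu$, the gradient and Hessian of $\psi$ in these coordinates are
$$\nu(1-v_1)(v-\mathbf f),\qquad (v-\mathbf f)(v-\mathbf f)^\top+(1-v_1)(I-vv^\top).$$
Hence $\partial_e\psi=-\nu(1-v_1)^2$, and the Hessian lies between $0$ and $6I$.

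If $v_1\le0.95$, the Hessian is at least $cI$, because its second term controls $v^\perp$ and $\langle v-\mathbf f,v\rangle\ge0.05$. Thus $d^\top\nabla^2\psi\,d\ge c\,\nu(d)^2$ at strained points. Finally, homogeneity gives $\langle\nabla\psi,\xi\rangle=2\psi$. ∎

**Lemma B.2 (Clipped Coupling).** *For sufficiently small $\eta$ and then sufficiently large $K_1$, the following hold.*

1. *$\pi\le2q_+$, $\|\nabla g\|\le C\pi$, $0\le g'\le2\pi$ and $g'\ge q-\frac{q_+}{10n}-3(\xi_n)_+$.*
2. *$0\le\partial_qg'\le1+\frac1{2n}$, $\|\nabla_\xi g'\|\le C$ and $\|\nabla_\xi^2g\|\le Cn$.*
3. *$\nabla^2_\xi(g+K_1n\psi)\succeq0$, $\partial_e(g+K_1n\psi)\le-\pi$ and $\langle\nabla_\xi g,\xi\rangle\ge-Cq_+^2$.*

*Proof.* Let $q>0$. As a function of $(\xi_1,\xi_n,\sigma)$, $\phi$ is positively homogeneous of degree one. It has bounded gradient and Hessian of norm at most $C/\sigma$. Moreover, $-\frac32\sigma\le\phi\le\frac32R$ and $|\phi_\sigma|\le\frac32$.

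Since $g'=\pi(1-\eta\phi_\sigma/n)$, part 1 follows for $\eta\le1/45$. It also shows that $\nabla g$ is continuous across $q=0$.

Where $\pi>0$, we have $\nabla^2g=\nabla(q-\phi)\nabla(q-\phi)^\top-\pi\nabla^2\phi$ and $\pi/\sigma\le2n/\eta$. Each $q$-derivative of $\phi$ contributes a factor $\eta/n$. The $qq$, mixed and $\xi\xi$ blocks are therefore $1+\mathcal O(\eta/n)$, $\mathcal O(1)$ and $\mathcal O(n/\eta)$. Fixing a small $\eta$ proves part 2.

If $-\sigma\le\xi_1\le R$, then $\phi=\xi_1$, so $\nabla^2_\xi g\succeq0$ and $\partial_eg=-\pi$. Otherwise $\xi$ is strained and $\nu\ge\sigma\ge\eta\pi/(2n)$. Since $g$ involves only $\xi_1$ and $\xi_n$, Lemma B.1 gives the first two claims of part 3 for large $K_1$. Lastly, $\langle\nabla_\xi g,\xi\rangle=-\pi(\phi-\sigma\phi_\sigma)$, and $\phi<q$ whenever $\pi>0$. ∎

In particular, $f_i$ is $\frac1{2n}$-strongly concave in $p_i$ and nondecreasing in $b_i$. Its maximizer in $p_i$ is nonnegative, and is zero when $b_i\le0$.

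**Lemma B.3 (Dual Relay).** *The function $E$ is nonnegative and $C$-smooth. With $S_E=\|\nabla_wE\|$, the following hold.*

1. *$\partial_{w_k}E\le0$, with equality if $w_k\ge s$.*
2. *$s\le2\max\{(w_n)_+,S_E\}$ and $E\le C\min\{nS_E^2,\ (|p|+\|w\|)S_E\}$.*
3. *$0\le\partial_pE\le CS_E$, and $\partial_pE=0$ if $p\le0$.*

*Proof.* The summand $h(s,u,v)=s^2[1-\omega(u/s)\beta(v/s)]$, extended by zero to $s\le0$, is nonnegative. It is $C$-smooth because the derivatives of $\omega$ and $\beta$ have compact support. Since $s=p_+/n$, $E$ is $C$-smooth. The case $s=0$ is immediate, so let $s>0$. Then
$$-\partial_{w_k}E=s\,\omega(w_{k-1}/s)\beta'(w_k/s)+s\,\omega'(w_k/s)\beta(w_{k+1}/s)+(w_k)_-,\tag{2}$$
with no middle term for $k=n$. This proves part 1 and $\|w_-\|\le S_E$.

If all $w_k\ge s/2$, then $s\le2w_n$, $E=S_E^2/2$ and $S_E\le\sqrt n\,s$. Otherwise, (2) at the first index with $w_k<s/2$ gives $S_E\ge s/2$, while $E\le ns^2+\frac12\|w_-\|^2$. Part 2 follows in both cases.

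Next, $\partial_sh=2s(1-\omega\beta)+u\omega'\beta+v\omega\beta'$. Only the last term can be negative, and only for $-s<v<0$. There it is at least $-s$ and the first term is at least $s$. Thus $\partial_sh\ge0$. A nonnegative $C$-smooth function satisfies $|\partial_sh|\le C\sqrt h$, so $\partial_pE\le C\sqrt{nE}/n\le CS_E$. ∎

For a closed block, $g_i\le Cb_i^2$ and $\|\nabla g_i\|\le Cb_i$. Also $\|\nabla o_i\|\le C\sqrt{1-o_i}/b_i$ and $\|\nabla^2o_i\|\le C/b_i^2$. Consequently, with derivatives taken in $(b_i,x,y)$,
$$0\le\Gamma_i\le Cb_i^2,\qquad \|\nabla\Gamma_i\|\le Cb_i\sqrt{1-o_i},\qquad \nabla^2\Gamma_i=(1-o_i)\nabla^2g_i+\mathcal O(1).\tag{3}$$
For other blocks, $\Gamma_i$ and $\nabla\Gamma_i$ vanish. The definitions also show that $\Gamma_i$ is nonincreasing in $\bar w_{i-1}$, and that $\partial_{p_i}\Gamma_i=0$ unless $|p_i|\le b_i$.

### B.2 Properties of the instance

By Lemma B.2 and (3), $\partial_{\lambda_t}^2\mathcal L\ge(A-C)M$. For large $A$, the minimizer $\lambda$ is therefore unique and $\nabla H=\nabla_{x,y}\mathcal L$ at that minimizer. Unless stated otherwise, all quantities are evaluated there. The optimality condition is
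$$\sum_jg'_{t,j}=AM\big[a_t(16-|\lambda_t|)_+-2\lambda_t\big]+\sum_j\partial_b\Gamma_{t,j}.\tag{4}$$
If $\lambda_t>0$ and $A$ is large, the right side is at most $AM(16a_t-\lambda_t)$, and the left side is nonnegative. Fix such an $A\ge1$. The definition of $a_t$ gives $\sum_ta_t\le2$. Hence
$$\lambda_t\le16a_t,\qquad \#\{i:b_i>0\}\le32M,\qquad \sum_{i:\,b_i>0}g_i'\le CM.\tag{5}$$
We write $S=\|\nabla_yH\|$ and $B=\sum_i(1-o_i)b_i^2=-\partial_\zeta H$.

**Lemma B.4 (Smoothness and Initial Gap).** *The function $H$ satisfies parts 3 and 4 of Assumption 2.1 with $L_x=Cn^3$ and $L_y=C$. This remains true if $\zeta\in[1,3]$ is a function of additional primal and dual variables, with $\|\nabla\zeta\|\le M^{-1/2}$ and $M^{-1}$-Lipschitz gradient. Moreover, $H(0,y)\le0$ and $H(x,0)\ge-CMT$.*

*Proof.* First regard $a$ as a function of $u$, and put $Z_t=\sum_{t'<t}m_{t'}$. Only indices with $Z_t\le1$ contribute to its derivatives. For these indices $\sum_tm_t\le2$. Since $\|\nabla m_t\|^2\le Cm_t$, both $\nabla Z_t$ and $\nabla^2Z_t$ are bounded. It follows that, whenever $|c_t|\le1$,
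$$\sum_t\|\nabla a_t\|^2\le C,\qquad \Big\|\sum_tc_t\nabla a_t\Big\|\le C,\qquad \Big\|\sum_tc_t\nabla^2a_t\Big\|\le C.\tag{6}$$
For the first two bounds, use $\nabla a_t=\omega(1-Z_t)\nabla m_t+\mathcal O(m_t)$ and the orthogonality of the vectors $\nabla m_t$. The last sum consists of a bounded diagonal matrix, cross terms of squared Frobenius norm $\mathcal O(\sum m_t)$, and terms of total norm $\mathcal O(\sum m_t)$.

The maps $x\mapsto u$ and $x\mapsto(\frac1M\sum_j\beta(\bar x_{t,j}))_t$ have Jacobians of norm $\mathcal O(M^{-1/2})$. Their components have Hessians of norm $\mathcal O(1/M)$, supported on disjoint sets of variables.

Now use $\sqrt M\lambda$ as the level variable and restrict to the convex set $\sum_t(\lambda_t)_+<33$, which contains every minimizer. Each block variable occurs in at most two block terms. The preceding estimates, Lemmas B.1–B.3 and (3) give
$$\nabla^2\mathcal L=P+\mathcal O(1),\qquad P=\mathrm{diag}_i\big(o_i\nabla_\xi^2g_i+(K_1+K_2)n\nabla^2\psi(x_i)\big),$$
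where $P$ acts only on $x$ and $0\preceq P\preceq Cn^3I$. On this set, $B\le CM$ and $\|\nabla B\|\le C\sqrt M$. A variable $\zeta$ therefore adds only $\mathcal O(1)$ to the Hessian.

Strong convexity in $\sqrt M\lambda$ shows that the minimizing $\sqrt M\lambda$ is $C$-Lipschitz in the other variables. The smoothness claims follow. Adding a large constant times the squared primal norm makes $\mathcal L$ jointly convex in the primal and level variables. Partial minimization then proves weak convexity.

For $H(0,y)\le0$, evaluate $\mathcal L$ at $\lambda=0$, where every $f_i\le0$. At $y=0$ we have $E_i=0$ and $f_i-\Gamma_i\ge-3(b_i)_+^2\ge-C$, which gives the last claim. ∎

**Lemma B.5 (Feasible Sets).** *There is a radius $D_y=CM$ such that, for all $x$ and all $\|y\|\le D_y$,*
$$\langle\nabla_yH,y\rangle\le SD_y/2,\qquad \langle\nabla_xH,x\rangle\ge-C(M^2+MT).$$

*Proof.* Let $I$ be the set of dual coordinates whose product with the corresponding partial derivative of $H$ is positive. It suffices for the first claim to show $\|y_I\|\le D_y/2$.

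Since $p_i\partial_pE_i\ge0$, no $p_i$ with $b_i\le0$ belongs to $I$. Suppose $b_i>0$ and $p_i$ belongs to $I$. Then either $|p_i|\le b_i\le16$, or $\partial_{p_i}\Gamma_i=0$ and hence $0<p_i\le g_i'$. By (5), these coordinates have total absolute value at most $CM$.

If $w_{i,k}$ belongs to $I$, then either $0<w_{i,k}\le(p_i)_+/n$, or $k=n$, block $i+1$ is closed and $0<\bar w_i\le1$. Therefore $\|y_I\|\le C'M+D_y/\sqrt n$ for an absolute $C'$. Since $n\ge16$, the choice $D_y=4C'M$ works.

For the second claim, the $\psi$ terms contribute nonnegatively. The terms $o_i\nabla_\xi g_i$ contribute at least $-C\sum_i(b_i+p_i)_+^2\ge-CM^2$. All remaining primal derivatives are with respect to some $\bar x_i$, are bounded, and vanish when $|\bar x_i|>1$. ∎

Let $\mathcal Y$ and $\mathcal X$ be the centered balls of radii $D_y$ and $D_x=C(M^2+MT)$, with $C$ large. A normal cone of a ball can cancel only the radial part of a gradient, so
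$$\mathrm{res}_y\ge S/2,\qquad \mathrm{res}_x\ge\|\nabla_xH\|-\sqrt M/20.\tag{7}$$

**Lemma B.6 (KŁ Property).** *Every closed block has $b_i\le CS$. Moreover, $\mathcal G=\max_{\mathcal Y}H(x,\cdot)-H(x,y)$ satisfies*
$$S\ge c\,n^{(\theta-1)/2}(\mathcal G/M)^\theta\qquad\text{for all }y\in\mathcal Y,\ \theta\in[\tfrac12,1].$$

*Proof.* Put $S_i=\|\nabla_{y_i}H\|$ and $r_i=\partial_{p_i}f_i=g_i'-(1+\frac1n)p_i$. The vector $\nabla_{w_i}H$ is the sum of $-\nabla_wE_i$ and $-\nabla_{w_i}\Gamma_{i+1}$, and both are coordinatewise nonnegative. Lemma B.3 therefore gives
$$\|\nabla_wE_i\|\le S_i,\qquad |r_i|\le CS_i+|\partial_{p_i}\Gamma_i|.\tag{8}$$

*Step 1: closed blocks.* Let $i$ be the first closed block in stage $t$. Its predecessor is not closed, has $b_{i-1}>b_i$, and satisfies $\bar x_{i-1},\bar w_{i-1}<b_i/20$. By Lemma B.3, $s=(p_{i-1})_+/n\le b_i/10+2S_{i-1}$. By (8) and Lemma B.2(1),
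$$CS_{i-1}\ge r_{i-1}\ge0.9b_i-0.15b_i-1.1s\ge0.6b_i-2.2S_{i-1}.$$
The $b_i$ decrease along the stage in steps of $1/M$. Hence all closed blocks of stage $t$ have $0<b_i\le CS^{(t)}$, where $S^{(t)}$ is the dual gradient norm of that stage, and there are at most $1+CMS^{(t)}$ of them. Together with (5), this yields
$$\sum_{\rm closed}b_i^2\le C(S^2+MS^3),\qquad \sum_{\rm closed}b_i\le CMS,\qquad \max_i|r_i|\le C_1S\tag{9}$$
for an absolute constant $C_1$.

*Step 2: a bound for small $S$.* We have $H(x,y')\le\mathcal L(x,y',\lambda)$ for all $y'$. Drop the nonpositive terms $-\Gamma_i-E_i$ at $y'$ and use strong concavity of $f_i$. Then (3), (8), (9) and Lemma B.3 give
$$\mathcal G\le\sum_i(nr_i^2+\Gamma_i+E_i)\le Cn(S^2+MS^3).\tag{10}$$

*Step 3: a bound for large $S$.* Use the levels $\lambda_t-\tau_t$ instead, where $\tau_t=\min\{(\lambda_t)_+,C_1S\}\le16$. The first sum in $\mathcal L$ increases by at most $16AM\sum_ta_t\tau_t\le CMS$.

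Let $p_i^*\ge0$ maximize $f_i$ at the lowered level. If $b_i\le\tau_t$, then $p_i^*=0$. Otherwise $\tau_t=C_1S$, and the lowered function has derivative $r_i-(1+\frac1n)\tau_t\le0$ at $p_i+\tau_t$. Thus $p_i^*\le p_i+\tau_t$. In both cases,
$$|p_i^*-p_i|\le|p_i|+16\cdot\mathbf 1[b_i>0].$$
Monotonicity in $b_i$ and concavity in $p_i$ now give
$$\mathcal G\le CMS+\sum_i\big[r_i(p_i^*-p_i)+\Gamma_i+E_i\big]\le CMS+CS(D_y+\sqrt M)+C\sum_{\rm closed}b_i\le CMS.\tag{11}$$
The middle inequality uses (3), (5), (8), Lemma B.3(2), and the fact that $\partial_{p_i}\Gamma_i\ne0$ forces $|p_i|\le16$.

Since $M\ge\sqrt n$, (10) and (11) imply
$$\mathcal G\le CMS\min\{1,\sqrt nS\}\le CMS(\sqrt nS)^{1/\theta-1}.$$
Rearranging proves the lemma. ∎

Let $\mathbf e_t$ equal $e$ in every primal block of stage $t$ and zero elsewhere. Then $\|\mathbf e_t\|\le\sqrt{3M}$.

**Lemma B.7 (Primal Descent).** *Let $K_2$ be sufficiently large. If $u_T(x)<\frac12$, there is a stage $t$, depending only on $x$, such that for every $y$,*
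$$\langle\nabla_xH,\mathbf e_t\rangle\le-M/4+C\sqrt M(S+\sqrt B).$$

*Proof.* By (3), $\sum_j\|\nabla\Gamma_{t,j}\|\le C\sqrt{MB}$. By Lemma B.2, the derivative of the second sum in $\mathcal L$ along $\mathbf e_t$ is at most
$$-\tfrac12\sum_jg'_{t,j}+C\sqrt{MB}.\tag{12}$$
Every term in the third sum is nonincreasing along $\mathbf e_t$.

Suppose first that some $u_t\in[\frac12,\frac34]$. At least $M/4$ blocks of this stage have $\bar x_i<\frac12$. For each of them, either $\beta'(\bar x_i)\ge\frac12$, or $\bar x_i<-\frac12$. In the latter case $x_i$ is strained and $n\partial_e\psi\le-\frac1{100}$. The third sum thus contributes at most $-K_2M/400$. By (6), the first sum contributes at most $CAM$, with $C$ independent of $K_2$. Fixing $K_2$ large proves the claim in this case.

Otherwise all $m_t$ are locally constant with values in $\{0,1\}$, so the first sum contributes nothing. Let $t$ be the first stage with $u_t<\frac12$. Then $a_t=1$.

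If $\lambda_t\le5$, (4) gives $\sum_jg'_{t,j}\ge M-C\sqrt{MB}$.

If $\lambda_t>5$, all blocks of the stage have $b_i>4$, and at least $M/2$ of them have $\bar x_i<\frac12$. For such a block, $p_i\ge-1$ implies $g_i'\ge1$ by Lemma B.2(1). If instead $p_i<-1$, then $\partial_{p_i}H+\partial_{p_i}\Gamma_i=r_i\ge1$. Summing gives
$$\sum_jg'_{t,j}\ge M/2-\sqrt MS-C\sqrt{MB}.$$
In both cases, (12) completes the proof. ∎

Let $J=\lfloor M/4\rfloor$. We order the coordinates in groups, stage by stage. Within stage $t$, first list the groups $\{x_{t,j,k},w_{t,j,k}\}$ for $j\le J$ and $k\le n$ lexicographically, adding $p_{t,j}$ when $k=1$. Then list one group containing all remaining coordinates of the stage.

**Lemma B.8 (Zero-Chain Property).** *If $(x,y)$ is supported on the first $l$ groups, then $\nabla H(x,y)$ is supported on the first $l+1$ groups.*

*Proof.* Let group $l+1$ lie in stage $t$. Then $u_{t'}\le\frac14$ for all $t'\ge t$. The weights $a$ and the terms containing $\omega(2u-\frac12)$ therefore have zero derivative in these stages. For $t'>t$ we also have $a_{t'}=0$, so $\lambda_{t'}\le0$ by (5).

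Consider a block $i$ lying entirely after group $l+1$. Its variables vanish, so $\nabla\psi(x_i)=0$ and $\nabla E_i=0$. If $b_i\le0$, then $\nabla g_i=\nabla\Gamma_i=0$. If $b_i>0$, the block lies in stage $t$, is not the first of that stage, and has $V_i=0$. Then $o_i=0$ and $\nabla o_i=0$, so $g_i-\Gamma_i=o_ig_i-(1-o_i)\zeta b_i^2$ has zero gradient in $(x,y)$.

If group $l+1$ is the last group of its stage, we are done. Otherwise it has an index $(t,j,k)$, and we check the coordinates beyond $k$ in block $(t,j)$. The derivatives of $\psi$ vanish there because $\nu^2$ is a tridiagonal quadratic form. Those of $E$ vanish by (2). The function $g$ and the next gate involve these coordinates only through $(\bar x_{t,j})_+^2$ and $(\bar w_{t,j})_+^2$, whose derivatives are zero. ∎

### B.3 Proof of Theorem 3.1

**Scaling.** Suppose first that $\kappa\chi^{\theta/3}\ge C\sqrt\chi$ for a sufficiently large $C$. Take $n=\lfloor16\chi^{1/3}\rfloor$ and
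$$F(x,y)=\frac{L_y\varrho^2}{C_2}H\Big(\frac{U_x^\top x}{\varrho},\frac{U_y^\top y}{\varrho}\Big),\qquad \varrho=\frac{C_2C_3\,\varepsilon}{L_y\sqrt M},$$
on centered balls of radii $\varrho D_x$ and $\varrho D_y$. Here $U_x,U_y$ have orthonormal columns and $C_2,C_3$ are large absolute constants. The embeddings preserve gradient norms and the inner products in Lemma B.5, so (7) remains valid in unscaled units. In these units, the tolerance $\varepsilon$ becomes $\sqrt M/C_3$.

By Lemma B.4, a large $C_2$ gives the required smoothness and weak convexity. The initial gap is at most $CT\varepsilon^2/L_y$. By Lemma B.6 and (7), the square of the KŁ constant is at least $c\mu^2\kappa n^{\theta-1}/M$. Both assumptions therefore hold with
$$T=\lfloor c\,\mathcal T\rfloor,\qquad M=\lfloor c\,\kappa n^{\theta-1}\rfloor .$$
Our hypotheses ensure $T\ge2$ and $M\ge\sqrt n$, and $(T-1)Jn\ge c\,\mathcal Q$. The radii are polynomially bounded, and hence so is the Lipschitz constant.

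**Resisting oracle.** Consider a method using fewer than $(T-1)Jn$ queries, and treat its output as one more query. Work in sufficiently large dimensions. After query $l$, choose the columns for group $l$ orthonormal, orthogonal to all earlier columns, and orthogonal to the first $l$ query points. At the end, choose the remaining columns orthogonal to all queries as well.

In the embedded coordinates, query $l$ is supported on the first $l-1$ groups. By Lemma B.8, its answer depends only on columns already chosen. The transcript is thus consistent with a single instance, and stage $T$ of the output is zero.

**Optimization stationarity.** Set $\zeta=1$ and suppose the output $x$ is $\varepsilon$-OS. In unscaled units, its proximal point $\hat x$ lies within $\sqrt M/(2C_2C_3)$ of $x$. Since $\omega(t)\le8t^2$, we get $u_T(\hat x)<\frac12$. Proximal optimality gives
$$\mathrm{dist}(0,\partial\Phi(\hat x)+\mathcal N_{\mathcal X}(\hat x))\le\sqrt M/C_3 .$$

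Every dual maximizer has $S=0$ by (7), and therefore $B=0$ by Lemma B.6. By Danskin's theorem, $\partial\Phi(\hat x)$ is the convex hull of the primal gradients at these maximizers. The linear inequalities of Lemmas B.5 and B.7 pass to this hull. The distance above is thus at least $\sqrt M/(4\sqrt3)-\sqrt M/20$, a contradiction for $C_3\ge20$.

**Game stationarity.** We use the following result [15, Theorem 6.1].

> There are constants $c_0,C_0>0$ such that the following holds for large $d$. Let $h:[0,1]^d\times[0,1]^d\to[-1,1]$ and $\nabla h$ be $1$-Lipschitz and given by oracles. In the worst case, $2^{d^{c_0}}$ queries are needed to find $(x,y)$ with $-\langle\nabla_xh,x''-x\rangle\le d^{-C_0}$ and $\langle\nabla_yh,y''-y\rangle\le d^{-C_0}$ for all feasible $x'',y''$.

Choose $d$ polylogarithmic in $\mathcal Q$ with $2^{d^{c_0}}>2\mathcal Q$. Perform the scaling with $\tilde\varepsilon=C_4d^{C_0+1/2}\varepsilon$ in place of $\varepsilon$, where $C_4$ is a large constant. This reduces $\mathcal T$ and $\mathcal Q$ by polylogarithmic factors. The case distinction at the start of the proof is now made at $\tilde\varepsilon$.

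Add a primal variable $x'$ and a dual variable $y'$, both in $[0,\sqrt M]^d$ in unscaled units, and set
$$\zeta=2-h(x'/\sqrt M,\ y'/\sqrt M).$$
Lemma B.4 covers this extension. So does Lemma B.6: Steps 2 and 3 bound the dual maximum after dropping all $\Gamma_i$, so the bounds hold for every value of $\zeta$. The new coordinates can only increase the dual residual.

Suppose a method finds $\varepsilon$-GS points with fewer than $\min\{(T-1)Jn,\mathcal Q\}$ queries. Run the resisting oracle, evaluating $h$ and $\nabla h$ once per query. The output has $u_T=0$, and its unscaled residuals are at most $\sqrt M\varepsilon/(C_3\tilde\varepsilon)$. For large $C_3$, (7) and Lemma B.7 force $B\ge cM$.

Since $\nabla_{x',y'}H=(B/\sqrt M)\nabla h$, the residuals of $h$ at $(x',y')/\sqrt M$ are at most $C\varepsilon/\tilde\varepsilon\le d^{-C_0-1/2}$. The cube has diameter $\sqrt d$, so this point solves the quoted problem using at most $2\mathcal Q$ oracle calls. As $h$ was arbitrary, this is a contradiction.

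**The remaining regime.** If $\kappa\chi^{\theta/3}<C\sqrt\chi$, it suffices to prove the bound $c\,\mathcal T\sqrt\chi$. Take $\mathcal Y=\{0\}$, $n=\lfloor16\sqrt\chi\rfloor$ and
$$H_0(x)=\sum_{t=1}^T\big[\psi(x_t)-\omega(\bar x_{t-1})\beta(x_{t,1})\big],\qquad x_t\in\mathbb R^n,\quad\bar x_0=1 .$$
The KŁ inequality is trivial. The function is $Cn^2$-smooth and $C$-weakly convex, has initial gap at most $T$, and is a zero-chain of length $Tn$ in the natural order. Also $\langle\nabla H_0,x\rangle\ge-CT$.

If $\bar x_T<\frac12$, let $t$ be the first index with $\bar x_t<\frac12$. All terms are nonincreasing along $e$ in block $t$. If $|x_{t,1}|\le\frac34$, then $\beta'(x_{t,1})\ge\frac14$. Otherwise $x_t$ is strained with $\nu\ge\frac34$. In either case $\|\nabla H_0\|\ge c$, and the residual is at least $c/2$ on a ball of radius $CT$ for large $C$.

The same scaling, now with $M=1$, and the same resisting oracle give the bound $cTn\ge c'\,\mathcal T\sqrt\chi$ for both stationarity criteria. This completes the proof. ∎
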